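# Interpretive Efficiency at a Given Rate: A Universal Channel for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretive efficiency is the fraction of task-relevant information that survives an interpretive channel. Maximizing it at a given information rate is the information bottleneck problem, which is NP-hard. We show that one elementary channel comes within a sharp universal bound of the optimum: draw a random number of labels from the model and report them. If any channel attains efficiency $E$, this sampler attains $E+(1-E)\log(1-E)$, up to an arbitrarily small error, at the same rate. With a number of draws that ignores the input distribution, it minimizes the rate-plus-loss objective within a factor $e/(e-1)$. These bounds hold for all alphabets and have Fisher-information counterparts. They give what is, to our knowledge, the first polynomial-time constant-factor approximation for the bottleneck. We also prove matching impossibility results. On $d$-bit inputs, no class of encoders described by $2^{o(d)}$ bits, and no learner using $2^{o(d)}$ examples, can improve either guarantee. As a consequence, the worst-case multiplicative Wyner–Ziv loss in the quadratic rate–distortion Lagrangian is exactly $e/(e-1)$.

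## 1 Introduction

We ask how efficient an interpretive channel can be if it must both compress the input and have a short description. Our starting point is the *Interpretive Efficiency* of Katende [1], whose main instance is the ratio $I(Z;Y)/I(X;Y)$ for a representation $Z$ of an input $X$ with label $Y$. That work gives axioms for scoring a channel and relates the score to Fisher information and to a bottleneck objective. It does not determine which scores are attainable or how to attain them.

Under a constraint on $I(X;Z)$, the best score is given by the information bottleneck [2, 3]. The usual solvers are alternating minimization [3] and variational training [4], and neither has a global guarantee. Bruno and Vaccaro [5] recently proved that the constrained and Lagrangian forms are both NP-hard. Alphabet reductions [6] and finite-sample bounds [7] are available, but they deteriorate as the relevant alphabets grow. The related problem with a fixed number of clusters has a logarithmic approximation for equally weighted inputs [8] and is APX-hard [9]. For the bottleneck itself, we know of no efficient construction with an alphabet-independent approximation ratio.

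The paper has three goals. The first is to give such a construction, for both mutual and Fisher information (Theorems 1–3). The second is to prove that its guarantees are exactly the best possible for channels of subexponential description length (Theorem 4). The third is to turn it into a polynomial-time algorithm for explicit probability tables (Theorem 5).

Several ingredients have a history. Inequality (2.1) below is a form of the standard redundancy bound in Bayesian prediction. Haussler and Opper [10] pair a bound of this kind with a lower bound in Hellinger-type distances, which are not uniformly comparable to relative entropy. Slonim and Weiss [11] relate the bottleneck parameter to a sample size. Conditioning on a random number of observations is the idea behind pinning and correlation rounding [12, 13], and Eldan [14] uses a Gaussian analogue. Our law for the number of draws is the randomized ski-rental strategy [15], and the recursion in Theorem 2 is familiar from greedy submodular maximization [16]. Zamir [17] used source-independent noise to bound the *additive* Wyner–Ziv loss by half a bit per dimension. The contribution here is the sharp, dimension-free comparison with the bottleneck optimum, together with its converse.

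### 1.1 Setup and Axioms

Let $(X,Y)$ take values in standard Borel spaces, with $0<I(X;Y)<\infty$. Write $p_x$ for the law of $Y$ given $X=x$. We regard $x\mapsto p_x$ as the model being interpreted and assume that it is available. A *channel* is a Markov kernel producing $Z$ from $X$, so $Y-X-Z$ is a Markov chain. Logarithms are natural.

**Definition 1 (Rate, loss and efficiency).** For a channel $Z$, put
$$
R(Z)=I(X;Z),\qquad L(Z)=I(X;Y\mid Z),\qquad E(Z)=1-\frac{L(Z)}{L_0}=\frac{I(Z;Y)}{I(X;Y)},
$$
where $L_0=I(X;Y)$ is the loss of a constant channel. The two forms of the bottleneck problem are
$$
E^*(r)=\sup\{E(Z):R(Z)\le r\},\qquad F(\beta)=\inf_Z\,\{R(Z)+\beta L(Z)\}.
$$

The functional $E$ is the population efficiency of [1]. By data processing, it satisfies the boundedness, monotonicity, post-processing and invariance axioms of that paper. For $\beta\le1$ a constant channel attains $F(\beta)$, because $I(Z;Y)\le R(Z)$.

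**Definition 2 (Label sampler).** Given $X$, let $Y_1,Y_2,\dots$ be independent draws from $p_X$, independent of $Y$. Write $Z_u=(Y_1,\dots,Y_u)$. A *sampler* is a channel $(U,Z_U)$, where the nonnegative integer $U$ is independent of everything else. Put
$$
J(u)=R(Z_u),\qquad \Delta_u=L(Z_u),
$$
and extend $J$ to real arguments by linear interpolation.

Our bounds involve two functions:
$$
\psi(E)=E+(1-E)\log(1-E),\qquad
\kappa_\beta=\Big[1-\frac{\lfloor\beta\rfloor}{\beta}\Big(1-\frac1\beta\Big)^{\lfloor\beta\rfloor}\Big]^{-1}\quad(\beta>1).
$$
The function $\psi$ is a continuous increasing bijection of $[0,1]$, and $\psi(E)\ge\max\{E-1/e,\ E^2/2\}$. Since $xe^{-x}\le1/e$, we have $\kappa_\beta\le e/(e-1)\approx1.582$. This bound is the limit of $\kappa_\beta$ as $\beta\to\infty$.

## 2 Theoretical Framework and Main Results

We begin with the sampler, compare it with the optimal channel, and then turn to impossibility and computation. The main statements are followed by sketches. Complete proofs are in the appendices.

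### 2.1 Basic Properties of the Sampler

**Proposition 1 (Information profile).** For every integer $u\ge0$ we have $\Delta_u=J(u+1)-J(u)$, and this sequence is nonincreasing. A sampler has rate $\mathbb E J(U)$ and loss $\mathbb E\Delta_U$. Every channel $Z$ satisfies
$$
J(u)\le R(Z)+uL(Z)\qquad\text{for all real }u\ge0. \tag{2.1}
$$

*Sketch.* The loss of $Z_u$ is the information in one more label. Once $Z$ is known, each label adds at most $L(Z)$.

### 2.2 Relationships to the Information Bottleneck

**Theorem 1 (A universal channel).** Fix $\beta>1$ and let $m=\lfloor\beta\rfloor$. Define $U\in\{0,\dots,m\}$ by
$$
\Pr(U\ge j)=\kappa_\beta-(\kappa_\beta-1)(1-1/\beta)^{-j},\qquad 0\le j\le m .
$$
For every model and every input distribution, the sampler $Z=(U,Z_U)$ satisfies
$$
J(\beta)\le F(\beta)\le R(Z)+\beta L(Z)=\kappa_\beta J(\beta).
$$
In particular, its objective is at most $\kappa_\beta F(\beta)$.

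*Sketch.* The objective is linear in the increments $\Delta_j$. The law of $U$ makes their coefficients proportional to those in $J(\beta)$.

At $\beta=2$, for example, the channel reports one sampled label with probability $2/3$ and reports nothing otherwise. It is within a factor $4/3$ of optimal on every task.

**Theorem 2 (Efficiency at a prescribed rate).** Let $E_{\rm s}(r)$ be the supremum of $E$ over samplers of rate at most $r$ in which $U$ takes at most two values. For every $r\ge0$,
$$
\psi(E^*(r))\le E_{\rm s}(r)\le E^*(r).
$$

*Sketch.* If all samplers lie above a line in the rate–loss plane, the increments of $J$ cannot decay too quickly. Inequality (2.1) then bounds the height of that line.

Thus an optimal efficiency of $0.99$ guarantees a sampler with efficiency above $0.94$ at no extra rate. In Theorem 2 the input distribution is used only to choose two integers and one probability.

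#### 2.2.1 The Fisher–geometric version

Let $X$ come from a regular parametric family, and let $s(X)\in\mathbb R^d$ be the score at a fixed parameter. The Fisher information of $Z$ at that parameter is the covariance of $\mathbb E[s\mid Z]$. In this setting we use the loss
$$
L(Z)=\tfrac12\,\mathbb E\|s-\mathbb E[s\mid Z]\|^2 .
$$
We define $L_0$, $E=1-L/L_0$, $E^*$ and $F$ from this loss as before. Then $E$ is the retained fraction of the trace of the Fisher information. The sampler now uses $Z_u=\sqrt u\,s(X)+G$, where $u\ge0$ is real and $G$ is an independent standard Gaussian vector. Again $J(u)=R(Z_u)$.

**Theorem 3 (Fisher efficiency).** Let $s(X)$ be any nonconstant square-integrable statistic, and let $\beta>0$. If $U$ has density $e^{u/\beta}/(\beta(e-1))$ on $[0,\beta]$, then $Z=(U,Z_U)$ satisfies
$$
J(\beta)\le F(\beta)\le R(Z)+\beta L(Z)=\frac{e}{e-1}J(\beta).
$$
Theorem 2 also holds in this setting.

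*Sketch.* The I-MMSE identity [18] replaces the formula for the increments of $J$.

#### 2.2.2 Compatibility with V-GIB and deterministic maps

The V-GIB objective considered in [1], with compression weight $1/\beta$, is
$$
I(Z;Y)-\beta^{-1}I(Z;X)=L_0-\beta^{-1}\big(R(Z)+\beta L(Z)\big).
$$
It has the same optimizers as $F(\beta)$. Our approximation factors refer to the nonnegative quantity $R+\beta L$.

Randomization can be removed at logarithmic cost. By the strong functional representation lemma [19], any channel can be written as $Z=g(X,\omega)$, with $\omega$ independent of $(X,Y)$ and $H(Z\mid\omega)\le R(Z)+\log(1+R(Z))+O(1)$. Revealing $\omega$ cannot increase the loss. Applying this to Theorem 1 and fixing a suitable $\omega$ gives a deterministic map $\varphi$ with
$$
H(\varphi(X))+\beta L(\varphi(X))\le\kappa_\beta F(\beta)+\log(1+F(\beta))+O(1).
$$
This map may depend on the input distribution.

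### 2.3 Optimality and Finite-Sample Limits

One might expect a large trained encoder to have a better guarantee than the sampler. The next theorem rules this out, even if training is given the exact input distribution.

The *coordinate task* on $\{\pm1\}^d$ has label $Y=(i,X_i)$, with $i$ uniform on $\{1,\dots,d\}$. The *Fisher task* has $s(X)=X-\mathbb EX$. This is the score at zero of the family obtained by exponentially tilting the input law.

**Theorem 4 (Matching impossibility).**

(a) For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $d$, in both the coordinate task and the Fisher task. There are a number $\beta>0$ and a random input law $P$ on $\{\pm1\}^d$ with this property. For any fixed family $\mathcal F$ of at most $\exp(e^{cd})$ channels, with probability at least $1-\exp(-e^{cd})$ over $P$, every $Z\in\mathcal F$ satisfies
$$
E(Z)\le\psi\big(E^*(R(Z))\big)+\varepsilon,
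\qquad
R(Z)+\beta L(Z)\ge\Big(\frac e{e-1}-\varepsilon\Big)F(\beta).
$$

(b) For every prescribed $\beta>1$ and $\varepsilon>0$ there is $c>0$ such that, for all large $d$, there are a model on $\{\pm1\}^d$ with at most $2^d$ labels and a random input law for which the same statement holds with the conclusion
$$
R(Z)+\beta L(Z)\ge(\kappa_\beta-\varepsilon)F(\beta).
$$

The family $\mathcal F$ can consist of all neural encoders with at most $e^{cd}$ bits of description. So the whole curve $\psi$ and every constant $\kappa_\beta$ are optimal for such encoders. The proof rests on the following lemma, which says that on a random affine subspace every channel behaves like a sampler.

**Lemma 1 (Reduction to a sampler).** Fix any channel on $\mathbb F_q^t$. There is a random integer $U\in\{0,\dots,t\}$ with the following property for every $1\le j\le t$. Let $V$ be a uniformly random affine subspace of dimension $j$, let $W$ be uniform on $V$, and let $Z$ be the output on input $W$. Let $A$ be independent and uniform on $\mathbb F_q^t$. Then
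$$
I(W;Z\mid V)=\mathbb E[\min(U,j)]\,\log q,
$$
$$
H(\langle A,W\rangle\mid A,Z,V)=(1-q^{-j})\Pr(U<j)\,\log q .
$$

*Sketch of Theorem 4.* Spread the input over exponentially many random affine subspaces with geometrically distributed dimensions. An unrestricted channel can disclose the input on the small subspaces and withhold it on the large ones. A channel from a small family cannot adapt to most of the subspaces, so Lemma 1 applies to it on average. Since the geometric law is memoryless, every choice of $U$ then gives nearly the same objective.

**Corollary 1 (Learning).** Consider the coordinate task in Theorem 4(a), or the task in Theorem 4(b). For every randomized learner that maps at most $e^{cd/2}$ independent labelled examples to a channel, there is an input law on which its output obeys the corresponding bounds with probability at least $1-\exp(-e^{cd})$.

Hence, for a known model, the best distribution-free ratio is $\kappa_\beta$ at every sample size, including zero.

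The same argument applies to lossy compression with side information. Let $X\in\mathbb R^d$ and $S$ have finite support, and consider
$$
I(X;Z\mid S)+\tfrac\beta2\,\mathbb E\|X-\mathbb E[X\mid Z,S]\|^2 .
$$
Let $F_{\rm WZ}$ be the infimum over channels that see only $X$, and let $F_{\rm cond}$ be the infimum over channels that see $(X,S)$. These are the Lagrangians of the Wyner–Ziv function [20] and the conditional rate–distortion function.

**Corollary 2 (Wyner–Ziv loss).** We always have $F_{\rm WZ}\le\frac e{e-1}F_{\rm cond}$. No smaller constant is valid for all sources, dimensions and $\beta$.

### 2.4 Computation

We count arithmetic operations, logarithms and uniform random draws at unit cost. The loss is again that of Definition 1.

**Theorem 5 (Polynomial-time approximation).** Given a rational probability table for $(X,Y)$ and $\varepsilon>0$, a randomized algorithm solves either problem below with probability at least $0.99$. It runs in expected time polynomial in the input length and $1/\varepsilon$, and it outputs the channel as an explicit matrix.

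1. Given $\beta>1$, find $Z$ with $R(Z)+\beta L(Z)\le(\kappa_\beta+\varepsilon)F(\beta)$.
2. Given $r\ge0$, find $Z$ with $R(Z)\le r$ and $E(Z)\ge\psi(E^*(r))-\varepsilon$.

*Sketch.* Restrict $u$ to a geometric grid. Importance sampling replaces each $Z_u$ by channels with polynomially many outputs, and a linear program combines them.

## 3 Minimal Synthetic Examples

**Example 1 (A noiseless label).** Let $Y=X$ take finitely many values. For $\beta\ge1$ we have $J(\beta)=H(X)$, and the identity channel has this objective. Thus $F(\beta)=J(\beta)$, and the lower bound in Theorem 1 is attained.

**Example 2 (Independent features).** Take the coordinate task with uniform input and $\beta=d\ge2$. Independence gives $I(Z;Y)=d^{-1}\sum_iI(Z;X_i)\le R(Z)/d$, so $F(d)=d\log2$. Counting the distinct coordinates in $d$ draws gives
$$
J(d)=d\,[1-(1-1/d)^d]\log2 .
$$
Thus $F(d)=\kappa_dJ(d)$. The upper bound is attained and the sampler is exactly optimal.

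**Example 3 (Gaussian location).** For $X\sim\mathcal N(\theta,\sigma^2)$, the channel $Z_u$ is equivalent to the noisy embedding in [1] with noise variance $\sigma^4/u$. Its rate is $\frac12\log(1+u/\sigma^2)$ and its efficiency is $u/(u+\sigma^2)=1-e^{-2R}$. This is the Gaussian rate–distortion bound, so the sampler is optimal at every rate.

## 4 Discussion

The results separate the cost of compressing the input from the cost of keeping the channel simple. The first is described by $E^*(r)$. The second lowers $E^*(r)$ to $\psi(E^*(r))$ in the worst case, and never further.

They also supply a benchmark for a proposed representation. Inequality (2.1) limits what any channel can achieve, and the points $(J(u),\Delta_u)$ are achieved without training. Both come from the single sequence $I(X;Y_1,\dots,Y_u)$. The guarantee of Theorem 1 survives any change in the input distribution that leaves the model fixed.

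There are three limitations. The sampler needs access to the model, and we do not address learning the model itself. Theorem 4 is a worst-case statement, so training can still help on structured inputs. Finally, Theorem 4 does not constrain an algorithm that reads a full probability table and outputs a channel of comparable size. Whether such an algorithm can beat $e/(e-1)$ in polynomial time remains open.

## 5 Conclusion

Repeated draws from a model form a representation that is close to the bottleneck optimum on every task. Its efficiency guarantee is $\psi$ and its objective ratio is $\kappa_\beta\le e/(e-1)$. Improving either bound in the worst case requires exponentially long descriptions and exponentially many examples.

## A Proofs of Section 2.1

**Proof of Proposition 1.** The triples $(X,Z_u,Y)$ and $(X,Z_u,Y_{u+1})$ have the same law. By the chain rule,
$$
\Delta_u=I(X;Y_{u+1}\mid Z_u)=J(u+1)-J(u).
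$$
Every channel has $L(Z)=I(X;Y)-I(Z;Y)$, so enlarging its output cannot increase its loss. In particular $\Delta_u$ is nonincreasing. The formulas for a sampler follow by conditioning on $U$.

Given a channel $Z$, draw the labels independently of $Z$ conditionally on $X$. For an integer $u$,
$$
J(u)\le I(X;Z,Z_u)=R(Z)+\sum_{j=0}^{u-1}L\big((Z,Z_j)\big)\le R(Z)+uL(Z).
$$
The right side is affine in $u$, so the bound extends to the interpolation. ∎

## B Proofs of Section 2.2

**Proof of Theorem 1.** Write $\rho=1-1/\beta$, $\kappa=\kappa_\beta$ and $T_j=\kappa-(\kappa-1)\rho^{-j}$ for $0\le j\le m$. Put $T_{m+1}=0$. The definition of $\kappa$ gives $(\kappa-1)\rho^{-m}=\kappa m/\beta$. Thus $T_j$ decreases from $T_0=1$ to $T_m=\kappa(1-m/\beta)\ge0$, and $U$ is well defined.

By Proposition 1,
$$
R(Z)+\beta L(Z)=\sum_{j=0}^m\Delta_j\big[T_{j+1}+\beta(T_j-T_{j+1})\big]
=\sum_{j=0}^m\beta\,(T_j-\rho T_{j+1})\,\Delta_j .
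$$
For $j<m$ the coefficient of $\Delta_j$ is $\beta\kappa(1-\rho)=\kappa$. For $j=m$ it is $\kappa(\beta-m)$. The sum is therefore $\kappa J(\beta)$. Finally, (2.1) gives $J(\beta)\le F(\beta)$. ∎

**Proof of Theorem 2.** The upper bound is immediate, and so is the case $r=0$. Let $r>0$. Take a channel $Z$ with $R(Z)\le r$ and a number $\ell\in(0,1]$ with $L(Z)\le\ell L_0$. Put
$$
L'=\ell\,\big(1+\log(1/\ell)\big)L_0=\big(1-\psi(1-\ell)\big)L_0 .
$$
We claim that for every $\beta>0$,
$$
\Gamma:=\inf_{u\in\mathbb Z_{\ge0}}\{J(u)+\beta\Delta_u\}\le r+\beta L'. \tag{B.1}
$$

Taking $u=0$ shows that $\Gamma\le\beta L_0$. If $\beta\le1$, then $\beta L_0=\beta I(Z;Y)+\beta L(Z)\le r+\beta L'$, as required.

Suppose that $\beta>1$ and put $\rho=1-1/\beta$. The inequality $\Delta_u\ge(\Gamma-J(u))/\beta$ gives $\Gamma-J(u+1)\le\rho\,(\Gamma-J(u))$. Hence $\Gamma-J(u)\le\rho^u\Gamma$. Together with (2.1), this yields
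$$
\Gamma\le r+u\ell L_0+\beta L_0\rho^u\qquad(u=0,1,2,\dots). \tag{B.2}
$$
Average (B.2) over a Poisson variable $u$ of mean $\beta\log(1/\ell)$. The mean of $\rho^u$ is $\ell$, and (B.1) follows.

Let $\mathcal C$ be the closed convex hull of the quadrants $(J(u),\Delta_u)+\mathbb R_{\ge0}^2$. If $(r,L')\notin\mathcal C$, a linear functional with nonnegative coefficients strictly separates the point from $\mathcal C$. Since $\mathcal C\subset\mathbb R_{\ge0}^2$, both coefficients can be increased slightly while keeping strict separation. This contradicts (B.1).

So for every $\delta>0$, some finitely supported $U$ has rate at most $r+\delta$ and loss at most $L'+\delta$. Replacing $U$ by $0$ with probability $\delta/(r+\delta)$ brings the rate to at most $r$ and adds at most $\delta L_0/r$ to the loss. Minimizing the loss on a fixed finite support under one rate constraint is a linear program. It has an optimal solution supported on at most two points.

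Letting $\delta\to0$ gives $E_{\rm s}(r)\ge\psi(1-\ell)$. Now let $\ell$ approach $1-E(Z)$ and take the supremum over $Z$. ∎

**Proof of Theorem 3.** For a vector $s$ with finite second moment, the I-MMSE identity [18] states that
$$
I(s;\sqrt u\,s+G)=\frac12\int_0^u\mathbb E\big\|s-\mathbb E[s\mid\sqrt v\,s+G]\big\|^2\,dv .
$$
Thus $J(u)=\int_0^u\Delta_v\,dv$, where $\Delta_v=L(Z_v)$.

For a channel $Z$, take $G$ independent of $(X,Z)$. Comparing with a Gaussian reference law gives
$$
I(X;Z_u\mid Z)\le\mathbb E\,D\big(\mathcal N(\sqrt u\,s,I)\,\big\|\,\mathcal N(\sqrt u\,\mathbb E[s\mid Z],I)\big)=uL(Z).
$$
So (2.1) holds, and $J(\beta)\le F(\beta)$. The objective of the stated sampler is
$$
\frac1{e-1}\int_0^\beta e^{u/\beta}\Big(\frac{J(u)}\beta+J'(u)\Big)du
=\frac{\big[e^{u/\beta}J(u)\big]_0^\beta}{e-1}
=\frac e{e-1}J(\beta).
$$

For the last assertion, take $Z,\ell,L'$ as in the preceding proof and define $\Gamma$ with $u$ ranging over $[0,\infty)$. The function $e^{u/\beta}(J(u)-\Gamma)$ is nondecreasing. Hence (B.2) holds for every $\beta>0$ and real $u\ge0$, with $e^{-u/\beta}$ in place of $\rho^u$. Choosing $u=\beta\log(1/\ell)$ proves (B.1). The separation argument is unchanged. ∎

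## C Proofs of Section 2.3

**Proof of Lemma 1.** Let $W$ be uniform on $\mathbb F_q^t$, with channel output $Z$. Independently, choose a uniform ordered basis $a=(a_1,\dots,a_t)$. Put $\xi_i=\langle a_i,W\rangle$ and
$$
V_j=\{w:\langle a_i,w\rangle=\xi_i\text{ for all }i>j\}.
$$
Then $(V_j,W,Z)$ has the law in the statement. Define
$$
e_j=\frac{H(\xi_j\mid\xi_{j+1},\dots,\xi_t,Z,a)}{\log q}\in[0,1].
$$
Dropping the conditioning on $\xi_{j+1}$ and exchanging $a_j$ with $a_{j+1}$ shows that $e_j\le e_{j+1}$. So there is a random $U\in\{0,\dots,t\}$ with $\Pr(U<j)=e_j$ for $1\le j\le t$.

Given $V_j$, the basis $a$ is independent of $(W,Z)$. The pair $(V_j,a)$ carries the same information as $(\xi_{j+1},\dots,\xi_t,a)$. The chain rule therefore gives $H(W\mid Z,V_j)=\sum_{i\le j}e_i\log q$. Consequently
$$
I(W;Z\mid V_j)=\sum_{i\le j}(1-e_i)\log q=\mathbb E[\min(U,j)]\log q .
$$

Given $V_j$, the vector $a_j$ is uniform among the linear functionals that are nonconstant on $V_j$. By the same conditional independence, $H(\xi_j\mid a_j,Z,V_j)=e_j\log q$. A uniform functional $A$ is nonconstant on $V_j$ with probability $1-q^{-j}$. Otherwise it contributes zero entropy. This proves the second identity. ∎

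**Proof of Theorem 4.** Fix $\gamma>1$, an integer $t>\gamma$ and a small $\delta>0$. Put
$$
\rho=1-1/\gamma,\qquad\eta=\rho^t+4\delta .
$$
These parameters will not depend on $d$. For each $\gamma$, we can make $\eta$ arbitrarily small by choosing $t$ and $\delta$.

*Step 1: the input law.* Let
$$
q=2^{\lfloor\delta^2d/(4(t+1))\rfloor},\qquad M=\lceil q^\delta\rceil .
$$
Take $d$ large enough that $1/q\le\delta$ and $\log2\le\delta\log q$. Then $\log M\le2\delta\log q$.

The set $\{1,\dots,M\}\times\mathbb F_q^t$ has at most $2^{\delta^2d/4}$ elements. Two independent uniform sign vectors have inner product above $\delta d$ with probability at most $e^{-\delta^2d/2}$. By a union bound, we can fix vectors $v_{b,w}\in\{\pm1\}^d$, indexed by this set, whose pairwise inner products are at most $\delta d$.

Let $D\ge1$ be geometric, with $\Pr(D>j)=\rho^j$. Draw $V_1,\dots,V_M$ independently, each by drawing a fresh $D$ and then a uniform affine subspace of $\mathbb F_q^t$ of dimension $\min(D,t)$. The random law $P$ is that of $X=v_{B,W}$, where $B$ is uniform on $\{1,\dots,M\}$ and $W$ is uniform on $V_B$.

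Besides the coordinate and Fisher tasks, consider the *linear task* with label $Y=(A,\langle A,W\rangle)$, where $A$ is uniform on $\mathbb F_q^t$. It has $q^{t+1}\le2^d$ labels. Its label law at the unused points of the cube is arbitrary. Set
$$
\lambda=\log q\ \text{ (linear)},\qquad\lambda=\log2\ \text{ (coordinate)},\qquad\lambda=d/2\ \text{ (Fisher)} .
$$

*Step 2: comparing the losses.* Fix the subspaces, and put $h(Z)=H(\langle A,W\rangle\mid A,Z,B)/\log q$. In all three tasks, every channel satisfies
$$
h(Z)-2\delta\le \frac{L(Z)}\lambda\le\Pr(\text{the law of }X\text{ given }Z\text{ is not a point mass}). \tag{C.1}
$$
The upper bound holds because the loss conditional on an output is at most $\lambda$, and is zero when that output determines $X$. In the linear task the lower bound follows from $L(Z)=H(\langle A,W\rangle\mid A,Z)$.

For the other two tasks, put $\mu=\mathbb E[X\mid Z]$. Then
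$$
L(Z)/\lambda\ge1-\mathbb E\|\mu\|^2/d .
$$
This is an equality in the Fisher task. In the coordinate task it holds because a sign of mean $x$ has entropy at least $(1-x^2)\log2$.

If $\pi$ is the posterior law of $X$, the inner-product bound gives
$$
\|\mu\|^2/d\le\sum_x\pi(x)^2+\delta\le\max_x\pi(x)+\delta .
$$
So $L(Z)/\lambda\ge p_{\rm err}-\delta$, where $p_{\rm err}$ is the least error probability in guessing $X$ from $Z$. Fano's inequality gives $h(Z)\le p_{\rm err}+\log2/\log q\le p_{\rm err}+\delta$. This proves (C.1).

*Step 3: channels from a small family.* Fix a channel. For an index $b$ and an affine subspace $V$, define
$$
f_b(V)=\frac{I(W;Z)+\gamma H(\langle A,W\rangle\mid A,Z)}{\log q}\in[0,t+\gamma],
$$
where $W$ is uniform on $V$ and the channel receives $v_{b,W}$. Since $I(X;Z)\ge I(W;Z\mid B)$,
$$
\frac{R(Z)}{\log q}+\gamma h(Z)\ge\frac1M\sum_{b=1}^Mf_b(V_b). \tag{C.2}
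$$

Apply Lemma 1 to the channel restricted to index $b$. With $U$ independent of $D$, it gives
$$
\mathbb Ef_b(V_b)\ge\mathbb E\big[\min(U,D)+\gamma\mathbf 1\{U<\min(D,t)\}\big]-\gamma/q .
$$
Given $U=u<t$, the expectation on the right is $\gamma(1-\rho^u)+\gamma\rho^u=\gamma$. Given $U=t$, it is $\gamma(1-\rho^t)$. Therefore
$$
\mathbb Ef_b(V_b)\ge\gamma(1-\rho^t-\delta). \tag{C.3}
$$

Add the constant channel to $\mathcal F$. Consider the event that both of the following hold:

- For every channel in $\mathcal F$, the average in (C.2) is at least its mean minus $\delta$.
- For every $1\le j\le t$, the fraction of subspaces of dimension $j$ is within $\delta/t^2$ of its mean.

The subspaces are independent. By Hoeffding's inequality, this event fails with probability at most $(|\mathcal F|+2t)e^{-c'M}$, where $c'>0$ depends only on $\gamma,t,\delta$. The number $M$ grows exponentially in $d$. For small enough $c>0$ and large $d$, the failure probability is thus at most $\exp(-e^{cd})$.

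From now on assume this event. Write
$$
\bar R(Z)=\frac{R(Z)}{\gamma\log q},\qquad\bar L(Z)=\frac{L(Z)}\lambda .
$$
Combining (C.1)–(C.3) gives
$$
\bar R(Z)+\bar L(Z)\ge1-\eta\qquad(Z\in\mathcal F). \tag{C.4}
$$
Applied to the constant channel, (C.1) and (C.4) give $(1-\eta)\lambda\le L_0\le\lambda$.

*Step 4: unrestricted channels.* For $0\le m<t$, let $Z^{(m)}$ report $B$, and also report $W$ when $\dim V_B\le m$. We have
$$
\mathbb E[D\mathbf 1\{D\le m\}]=\gamma(1-\rho^m)-m\rho^m .
$$
The bound on $\log M$, the frequency estimates and (C.1) now give
$$
\bar R(Z^{(m)})\le1-\rho^m-\frac m\gamma\rho^m+\eta,\qquad\bar L(Z^{(m)})\le\rho^m+\eta. \tag{C.5}
$$

*Step 5: the objective.* Put $\beta=\gamma\log q/\lambda$, so that $R+\beta L=\gamma\log q\,(\bar R+\bar L)$. Use (C.4), and (C.5) with $m=\lfloor\gamma\rfloor$. Every $Z\in\mathcal F$ satisfies
$$
R(Z)+\beta L(Z)\ge\frac{1-\eta}{1/\kappa_\gamma+2\eta}\,F(\beta).
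$$
In the linear task $\beta=\gamma$, and taking $\eta$ small proves (b). In the other two tasks, taking $\gamma$ large and then $\eta$ small proves the second inequality in (a).

*Step 6: the efficiency curve.* Since $L_0\le\lambda$, (C.4) gives
$$
E(Z)\le\min\{1,\bar R(Z)\}+\eta\qquad(Z\in\mathcal F). \tag{C.6}
$$
For each integer $j\ge0$ with $j\varepsilon/4<1$, define $E_j\in[0,1)$ by $\psi(E_j)=j\varepsilon/4$. Put $m_j=\lfloor\gamma\log(1/(1-E_j))\rfloor$. As $\gamma\to\infty$,
$$
\rho^{m_j}\to1-E_j,\qquad1-\rho^{m_j}-\frac{m_j}\gamma\rho^{m_j}\to\psi(E_j).
$$
Choose $\gamma$ large. Then choose $t>\max_jm_j$ large and $\delta$ small, with $\eta\le\varepsilon/4$. By (C.5), the bound $L_0\ge(1-\eta)\lambda$ and the continuity of $\psi$, we can ensure that for all of these finitely many $j$,
$$
\bar R(Z^{(m_j)})\le(j+1)\varepsilon/4,\qquad\psi\big(E(Z^{(m_j)})\big)\ge(j-1)\varepsilon/4 .
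$$
These choices are compatible with Step 5.

Let $Z\in\mathcal F$. If $\bar R(Z)<\varepsilon/4$, then (C.6) already gives $E(Z)\le\varepsilon$. Otherwise take the largest admissible $j$ with $(j+1)\varepsilon/4\le\bar R(Z)$. Then $R(Z^{(m_j)})\le R(Z)$, so
$$
\min\{1,\bar R(Z)\}\le(j+2)\varepsilon/4\le\psi\big(E^*(R(Z))\big)+3\varepsilon/4 .
$$
Together with (C.6), this proves the first inequality in (a). ∎

**Proof of Corollary 1.** Fix the learner's random seed. With $N\le e^{cd/2}$ examples it has at most $4^{dN}\le\exp(e^{cd})$ possible outputs, for large $d$. Apply Theorem 4 to this family. Averaging over the seed and then fixing a suitable realization of $P$ proves the claim. ∎

**Proof of Corollary 2.** The channel of Theorem 3 with $s(x)=x$ does not depend on the input law. Apply that theorem to each conditional law of $X$ given $S$; a point mass contributes zero to both sides. Averaging over $S$ proves the upper bound.

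For sharpness, use the Fisher task from the proof of Theorem 4 with the single index $b=1$. Let $S=V_1$ and $X=v_{1,W}$, and put $\beta=\gamma\log q/\lambda$. Apply (C.1) conditionally on $S$ and use (C.3). Every channel that sees only $X$ then has objective at least $(1-\eta)\gamma\log q$.

A channel that also sees $S$ can report $W$ exactly when $\dim S\le\lfloor\gamma\rfloor$. By the calculation in Step 4, its objective is at most $\gamma\log q/\kappa_\gamma$. The ratio is at least $(1-\eta)\kappa_\gamma$, which can be made arbitrarily close to $e/(e-1)$. ∎

## D Proofs of Section 2.4

Let $X$ have $n$ values, with probabilities $w_x>0$. *Time-sharing* means choosing a channel at random, independently of $(X,Y)$, and reporting the choice along with the output. It averages both rate and loss.

**Lemma 2 (Sparsification).** Given an integer $u\ge0$ and $\delta,\zeta\in(0,1/4]$ with $1/\delta$ an integer, one can compute a list of explicit channels in expected time polynomial in the table size, $\log(2+u)$, $1/\delta$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, some time-sharing of the list has rate at most $(1+6\delta)J(u)$ and loss at most $(1+6\delta)\Delta_u$.

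*Proof.* Replace $Z_u$ by its vector of label counts, which is a sufficient statistic. Let $P_x$ be its multinomial law given $X=x$. Counts can be drawn through binomial variables in constant expected time each [21, Chapter X]. Likelihood ratios can be computed by repeated squaring. Put
$$
Q=\frac1n\sum_xP_x,\qquad g_x=\frac{dP_x}{dQ}\le n,\qquad g=\sum_xw_xg_x .
$$

One *trial* draws $z_1,\dots,z_k$ independently from $Q$, with $k=4n^2/\delta^3$. Let $A_x=k^{-1}\sum_ig_x(z_i)$. This has mean $1$ and variance at most $n/k$. By Chebyshev's inequality, $\min_xA_x\ge1-\delta$ except with probability at most $\delta/4$. When this holds, add to the list the channel
$$
K_x(i)=\frac{g_x(z_i)}{kA_x}.
$$

Let $\phi(a,b)=a\log(a/b)-a+b\ge0$, and let $\nu_z$ be the law of $Y$ given $Z_u=z$. Define the nonnegative variables
$$
\widehat R=\frac1k\sum_{x,i}w_x\,\phi\big(g_x(z_i),g(z_i)\big),\qquad
\widehat L=\frac1k\sum_{x,i}w_x\,g_x(z_i)\,D(p_x\|\nu_{z_i}).
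$$
Their means are $J(u)$ and $\Delta_u$. With $\bar A=\sum_xw_xA_x$ and $\sigma(i)=g(z_i)/(k\bar A)$, we have
$$
\frac1k\sum_i\phi\big(g_x(z_i),g(z_i)\big)=A_xD(K_x\|\sigma)+\phi(A_x,\bar A).
$$
The rate of $K$ is at most $\sum_xw_xD(K_x\|\sigma)$, and hence at most $\widehat R/(1-\delta)$. Using $\nu_{z_i}$ as the predictor for output $i$ bounds its loss by $\widehat L/(1-\delta)$.

Fix $a\in[0,1]$ and interpret $0/0$ as $0$. By Markov's inequality,
$$
a\,\widehat R/J(u)+(1-a)\,\widehat L/\Delta_u\le1+\delta
$$
with probability at least $\delta/2$. A trial therefore satisfies this bound and produces a channel with probability at least $\delta/4$. After $O(\delta^{-1}\log(1/(\delta\zeta)))$ trials, this has happened for every $a\in\{0,\delta,2\delta,\dots,1\}$ with probability at least $1-\zeta$.

For an arbitrary $a\in[0,1]$, let $a'$ be the grid point nearest to $(a+\delta)/(1+2\delta)$. Then $a\le(1+2\delta)a'$ and $1-a\le(1+2\delta)(1-a')$. So some listed channel satisfies
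$$
a\,\frac{R}{J(u)}+(1-a)\,\frac{L}{\Delta_u}\le\frac{(1+2\delta)(1+\delta)}{1-\delta}\le1+6\delta .
$$
The minimax theorem gives a single time-sharing for which both ratios are at most $1+6\delta$. ∎

**Proof of Theorem 5.** Take $\delta$ to be a sufficiently small multiple of $\varepsilon$, with $1/\delta$ an integer. In part 1 put $u_{\max}=\lceil\beta\rceil$. In part 2 put $u_{\max}=\lceil H(X)/(\delta L_0)\rceil$. A rational table that is not a product has total variation distance at least $2^{-\mathrm{poly}}$ from the product of its marginals, where the polynomial is in the input length. By Pinsker's inequality, $\log u_{\max}$ is therefore polynomially bounded.

Define a grid by $u_0=0$ and
$$
u_{j+1}=\min\big\{u_{\max},\ \max(u_j+1,\lfloor(1+\delta)u_j\rfloor)\big\},
$$
stopping at $u_{\max}$. It has polynomially many points. Apply Lemma 2 at each of them, with total failure probability at most $0.01$, and add the constant channel. Compute the rate and loss of each listed channel. Return the best time-sharing for the problem at hand, found by linear programming.

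Each integer $u\le u_{\max}$ has a grid point $u'\in[u,(1+\delta)u]$. Concavity of $J$ gives $J(u')\le(1+\delta)J(u)$ and $\Delta_{u'}\le\Delta_u$. So the list reproduces any sampler with $U\le u_{\max}$, up to a factor $1+O(\delta)$ in rate and loss. Theorem 1 now proves part 1.

For part 2, take a sampler of rate at most $r$ and efficiency at least $\psi(E^*(r))-\delta$, as given by Theorem 2. Replace $U$ by $\min(U,u_{\max})$. The rate does not increase. The efficiency drops by at most $\delta$, because
$$
\Delta_{u_{\max}}\le J(u_{\max})/u_{\max}\le\delta L_0 .
$$
Reproduce this sampler from the list. Then time-share with the constant channel, with probability $O(\delta)$, to bring the rate back to at most $r$. The total loss of efficiency is $O(\delta)$, which proves part 2. ∎
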